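# How Many Integer Variables Does Imperfect Recall Need? Lower Bounds for Approximating Maxmin Strategies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game Theory, Imperfect Recall, Maxmin Strategies, Mixed-Integer Programming, Lower Bounds.

**Abstract.** Maxmin strategies in imperfect recall games can be approximated by a mixed-integer program that spells out probabilities digit by digit. We determine how many integer variables such programs need. Fix the information structure of the maximizing player, and let the constraints on her strategies be mixed-integer convex and independent of the utilities. The least number of integer variables that guarantees error $\varepsilon$ is then $\mu\log_2(1/\varepsilon)+O(1)$. Here $\mu$ is a half-integer given by a rank formula and computable in polynomial time, and a formulation of polynomial size attains the bound. If only genuine strategies may be feasible, $\mu$ is replaced by an integer $\tau\in[\mu,2\mu]$ that is NP-hard to compute. Tailoring a relaxation to the utilities saves at most a factor of two in the worst case. For every structure and every small $\varepsilon$, we construct a game with $O(\varepsilon^{-1/2})$ nodes on which every mixed-integer convex relaxation with error $\varepsilon$ needs $\frac{\mu}{2}\log_2(1/\varepsilon)-O(1)$ integer variables. On the same game, branch-and-bound with convex relaxations needs $\Omega(\varepsilon^{-\mu/2})$ leaves. These lower bounds are unconditional, and their hidden constants depend on the structure.

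## 1 INTRODUCTION

Extensive-form games model interactions that unfold over time under imperfect information. When a player has perfect recall, the realization plans of her behavioral strategies form a polytope, and zero-sum games can be solved by linear programming (von Stengel, 1996). Merging information sets makes strategies smaller, but it generally destroys this convexity. Computing a maxmin strategy then becomes NP-hard (Koller and Megiddo, 1992). If both players forget, approximating the maxmin value is $\Sigma_2^p$-complete (see Tewolde et al., 2024; Carminati et al., 2026).

Bošanský et al. (2016) handle the nonconvexity with integer variables. They apply multiparametric disaggregation (Kolodziej et al., 2013) to each action probability in each imperfect recall information set. The resulting mixed-integer linear program (MILP) spends about $10\log_{10}(1/\varepsilon)$ binary variables on every such action. They also give a branch-and-bound algorithm. Its iteration bound depends on the error as $\varepsilon^{-5S_1}$, where $S_1$ is the number of information sets of the maximizing player times her largest number of actions.

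Work on bilinear programming suggests several savings. Discretizing both factors of a product halves the number of digits needed for each (Beach et al., 2023). A rank-one constraint can be treated through either its rows or its columns (Dey et al., 2020). One could also use unbounded integers or nonlinear convex constraints.

It has not been clear where such savings end. Hardness results concern classes of games and give no count for a given information structure. The lower bounds on integer variables of Cevallos et al. (2018) concern formulations of limited size for combinatorial polytopes. The midpoint lemma of Lubin et al. (2017) applies to formulations of any size, but we know of no application of it to imperfect recall.

### 1.1 Our Contribution

We attach two numbers $\mu\le\tau\le2\mu$ to every information structure of the maximizing player, with or without absentmindedness. The table gives the least number of integer variables needed for error $\varepsilon$, up to an additive constant that depends on the structure.

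| Mixed-integer convex formulation | Integer variables |
|---|---|
| independent of the utilities | $\mu\log_2(1/\varepsilon)$ |
| independent of the utilities, only genuine strategies feasible | $\tau\log_2(1/\varepsilon)$ |
| relaxation tailored to the game, worst case over games | between $\frac{\lceil\mu\rceil}{2}\log_2(1/\varepsilon)$ and $\mu\log_2(1/\varepsilon)$ |

The first row has a simple reading. In each information set, one may discretize what the player *does*, or what she *believes* about her forgotten past, or both with half as many digits. Dependent quantities are paid for only once. No formulation that is independent of the utilities beats the best combination of these three choices. That combination can be found in polynomial time and yields a formulation of polynomial size. In contrast, $\tau$ is NP-hard to compute.

In the third row the formulation may depend on the whole game in an arbitrary way. The same construction limits branch-and-bound with convex relaxations. On a fixed structure, the best worst-case exponent of $1/\varepsilon$ in the number of leaves lies between $\lceil\mu\rceil/2$ and $\mu$.

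Our lower bounds start from the parity argument of Lubin et al. (2017). Midpoints are also used to bound branch-and-bound trees by Dey et al. (2023). The half-precision option is the idea of Beach et al. (2023), and the relation between $\mu$ and $\tau$ mirrors the half-integral relaxation of submodular vertex cover (Iwata and Nagano, 2009). The appendix contains all proofs.

## 2 TECHNICAL PRELIMINARIES

We consider finite two-player zero-sum games with chance moves. Player 1 maximizes, and her utilities lie in $[0,1]$.

Her *structure* $\Gamma$ consists of her information sets $I\in\mathcal I$, their disjoint action sets $A(I)$, and the sets $\mathrm{seq}(I)$ of her own action sequences that lead to $I$. Let $A$ be the set of all her actions. Let $\Sigma$ consist of the empty sequence $\emptyset$ and all $\sigma a$ with $\sigma\in\mathrm{seq}(I)$ and $a\in A(I)$. We write $n=|\Sigma|\ge2$, and $\mathcal I^{IR}$ for the information sets with $|\mathrm{seq}(I)|>1$.

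A behavioral strategy $x\in\mathbb R^A$ is a probability distribution on each $A(I)$. It is *positive* if all $x_a>0$. Its realization plan $r_x$ assigns to each sequence the product of the probabilities of its actions. The set $X$ of these plans lies in the polytope $Q\subseteq[0,1]^\Sigma$ defined by

$$r(\emptyset)=1,\qquad \sum_{a\in A(I)}r(\sigma a)=r(\sigma)\quad(I\in\mathcal I,\ \sigma\in\mathrm{seq}(I)).\tag{1}$$

For a game $G$ with structure $\Gamma$ and $r\in Q$, define

$$\mathrm{val}_G(r)=\min_{\beta_2}\sum_{z}u(z)\,\pi_{\beta_2}(z)\,r(\sigma_z).$$

Here $\beta_2$ ranges over behavioral strategies of player 2 and $z$ over leaves. The sequence of player 1 at $z$ is $\sigma_z$, and $\pi_{\beta_2}(z)$ is the contribution of chance and player 2 to the probability of $z$. The function $\mathrm{val}_G$ is concave, and the maxmin value is $v_G=\max_X\mathrm{val}_G$.

If player 2 has perfect recall or A-loss recall, the condition $\mathrm{val}_G(r)\ge v$ has a linear description of polynomial size (Bošanský et al., 2016). Integer variables are then needed only to describe $X$.

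We use the maximum norm. Hidden constants depend only on $\Gamma$ unless we say that they are absolute, and $0<\varepsilon\le1/2$.

### 2.1 Types of Formulations

**Definition 1.** A *formulation* with $p$ integer variables is a convex set $\mathcal K\subseteq Q\times\mathbb R^m\times\mathbb R^p$, for any $m$. Its feasible plans are

$$R=\{r:(r,y,z)\in\mathcal K\text{ for some }y\in\mathbb R^m,\ z\in\mathbb Z^p\}.$$

It is a *relaxation* if $R\supseteq X$ and a *restriction* if $R\subseteq X$. Its *error* on $G$ is $|\sup_R\mathrm{val}_G-v_G|$. It is *$\varepsilon$-accurate* if its error is at most $\varepsilon$ on every game with structure $\Gamma$.

With enough digits, the strategy constraints of the Upper Bound MILP of Bošanský et al. form an $\varepsilon$-accurate relaxation. Their lower bound approximation, which truncates the digits, gives a restriction.

We use two standard observations.

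* **Parity.** If two feasible points have integer parts that agree modulo 2, their midpoint is feasible.
* **Unions.** A union of $N$ convex subsets of $Q$ has a formulation with $\lceil\log_2N\rceil$ binary variables. Append a distinct 0/1 vector to each set and take the convex hull.

**Lemma 1.**

(a) For every game, $|\mathrm{val}_G(r)-\mathrm{val}_G(r')|\le n\|r-r'\|$.

(b) There is $\gamma>0$ such that, for each $w\in[-1,1]^\Sigma$, some game with structure $\Gamma$ and no moves of player 2 has $\mathrm{val}(r)=\frac12-\gamma\langle w,r\rangle$ on $Q$.

(c) For an $\varepsilon$-accurate formulation, the Hausdorff distance between $R$ and $X$ is at most $\varepsilon/\gamma$.

We call the games in (b) *tests*. Since $r(\emptyset)=1$, every affine function of $r$ has a test after scaling. Placing several tests below moves that player 1 does not observe leaves her structure unchanged.

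### 2.2 Measuring What Is Forgotten

Let $e_a\in\mathbb Z^A$ be the unit vector of action $a$. Let $e_\sigma$ be the sum of these vectors along $\sigma$, with multiplicities. Put

$$D_I=\{e_a-e_{a'}:a,a'\in A(I)\},\qquad B_I=\{e_\sigma-e_{\sigma'}:\sigma,\sigma'\in\mathrm{seq}(I)\},$$

and let $V$ be the union of all these sets.

For positive $x$, write $f_v(x)=\sum_av_a\ln x_a$. The functions $f_v$ with $v\in D_I$ are the log-odds of the strategy in $I$. Those with $v\in B_I$ are the log-odds of the *belief*

$$b_{I,\sigma}=r_x(\sigma)\Big/\sum_{\sigma'\in\mathrm{seq}(I)}r_x(\sigma').$$

For $S,T\subseteq\mathcal I$, let $M[\bar T,\bar S]$ be the matrix whose rows are the vectors of $B_I$ for $I\notin T$, restricted to the actions of information sets outside $S$. Define

$$k(S)=\sum_{I\in S}(|A(I)|-1),\qquad c(S,T)=k(S)+\operatorname{rank}M[\bar T,\bar S].$$

Thus $c(S,T)$ real numbers suffice to specify the strategy in $S$ together with the beliefs outside $T$.

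**Definition 2.**

$$\mu=\tfrac12\min_{S,T\subseteq\mathcal I}\big(c(S,T)+c(T,S)\big),\qquad \tau=\min_{S\subseteq\mathcal I}c(S,S).$$

**Proposition 1.** A pair $S\subseteq T$ attaining $\mu$ can be found in time polynomial in $n$. Moreover, $\mu\le\tau\le2\mu$ and $\tau\le k(\mathcal I^{IR})$.

## 3 MATHEMATICAL PROGRAMS WITH THE FEWEST INTEGER VARIABLES

We first state the lower bounds and then give formulations that meet them.

### 3.1 Lower Bounds

**Theorem 1.** For every structure, each $\varepsilon$-accurate formulation has at least $\mu\log_2(1/\varepsilon)-O(1)$ integer variables. Each $\varepsilon$-accurate restriction has at least $\tau\log_2(1/\varepsilon)-O(1)$.

The proof sorts strategies into $2^p$ parity classes. Within one class, the spread of the strategy in an information set times the spread of the belief is $O(\varepsilon)$. However a class divides this budget, its volume is $O(\varepsilon^\mu)$.

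### 3.2 Matching Formulations

For an information set $I$ and $a\in A(I)$, let

$$m_I=\sum_{\sigma\in\mathrm{seq}(I)}r(\sigma),\qquad m_a=\sum_{\sigma\in\mathrm{seq}(I)}r(\sigma a).$$

Suppose we are given estimates $\hat x_a$ and $\hat b_{I,\sigma}$, and tolerances $\alpha_I,\beta_I\ge0$. For all $I$, $a\in A(I)$ and $\sigma\in\mathrm{seq}(I)$ we impose

$$|m_a-\hat x_am_I|\le\alpha_Im_I,\tag{2a}$$

$$|r(\sigma)-\hat b_{I,\sigma}m_I|\le\beta_Im_I,\tag{2b}$$

$$|r(\sigma a)-\hat b_{I,\sigma}m_a-\hat x_ar(\sigma)+\hat b_{I,\sigma}\hat x_am_I|\le\alpha_I\beta_Im_I.\tag{2c}$$

For fixed estimates, these constraints are linear in $r$.

**Lemma 2.** If a positive strategy $x$ and its beliefs are within $\alpha_I$ and $\beta_I$, respectively, of the estimates, then $r_x$ satisfies (2). Conversely, let $r\in Q$ satisfy (2) for arbitrary estimates. Then the strategy $x_a=m_a/m_I$, chosen freely where $m_I=0$, satisfies $\|r-r_x\|\le2n^2\max_I\alpha_I\beta_I$.

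**Theorem 2.**

(a) An $\varepsilon$-accurate linear relaxation with at most $\mu\,(\log_2(1/\varepsilon)+O(\log n))$ binary variables can be constructed in time polynomial in $n$ and $\log(1/\varepsilon)$. The constants here are absolute.

(b) There is an $\varepsilon$-accurate linear restriction with $\tau\log_2(1/\varepsilon)+O(1)$ binary variables. We make no claim that its size is polynomial.

In (a), the binary variables hold a short code for the estimates. Continuous variables simulate the circuit that decodes it.

## 4 BRANCH-AND-BOUND AND TAILORED RELAXATIONS

A search algorithm sees the utilities and can leave unpromising regions coarse, so Theorem 1 does not apply to it. We now show that this saves at most a factor of two in the worst-case exponent.

An *$\varepsilon$-certificate* for $G$ is a family of convex subsets of $Q$ that covers $X$, such that $\mathrm{val}_G\le v_G+\varepsilon$ on each member. Consider a branch-and-bound algorithm whose leaves cover all strategies and are bounded by convex relaxations in the variables $r$. Once its gap is at most $\varepsilon$, its leaves form such a certificate. This holds for any branching rule, any auxiliary variables, and any cuts that are valid for the strategies in a node. It includes the algorithm of Bošanský et al.

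**Theorem 3.** For every structure and every sufficiently small $\varepsilon$, there is a game with this structure and $O(\varepsilon^{-1/2})$ nodes, in which player 2 has perfect information, such that:

(a) every relaxation with error at most $\varepsilon$ on this one game has at least $\frac{\lceil\mu\rceil}{2}\log_2(1/\varepsilon)-O(1)$ integer variables;

(b) every $\varepsilon$-certificate has $\Omega(\varepsilon^{-\lceil\mu\rceil/2})$ members.

The key step shows that a single combination of the bilinear constraints has a Hessian of rank at least $2\mu$ along $X$. This gives a submanifold of $X$ of dimension at least $\mu$ whose chords all leave $X$ on the same side. We then build an opponent against whom the midpoints of these chords beat every behavioral strategy.

In the other direction, enumerating the binary variables of Theorem 2(a) gives an $\varepsilon$-certificate with at most $n^{O(\mu)}\varepsilon^{-\mu}$ members for every game. The next result shows that the factor of two can really occur.

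**Proposition 2.** Let player 1 make a binary choice, forget it, and make a second binary choice. Then $\mu=1$. Every game with this structure has an $\varepsilon$-certificate with $O(\varepsilon^{-1/2})$ members, and hence a relaxation with error at most $\varepsilon$ and $\frac12\log_2(1/\varepsilon)+O(1)$ binary variables.

## 5 EXAMPLES

Take a graph on the vertices $1,\dots,N$. Give each vertex $j$ an information set $I_j$ with actions $j_0,j_1$. Let $\mathrm{seq}(I_j)$ consist of $\emptyset$ and the one-action sequences $i_0,i_1$ for all neighbors $i<j$.

**Proposition 3.** For this structure, $\tau$ is the vertex cover number of the graph and $\mu$ is its fractional vertex cover number. In particular, computing $\tau$ is NP-hard.

*Example 1.* For a perfect matching, $\mu=\tau=|\mathcal I^{IR}|$. The MILP of Bošanský et al. uses $20|\mathcal I^{IR}|\log_{10}(1/\varepsilon)+O(1)$ binary variables. As $\varepsilon\to0$, no $\varepsilon$-accurate formulation improves on it by more than the factor $20\log_{10}2\approx6.02$.

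*Example 2.* Suppose that every imperfect recall information set is reached by the same two sequences. Then $\tau\le c(\emptyset,\emptyset)\le1$, however many such sets there are. Discretizing each of them separately is wasteful by an unbounded factor.

*Example 3.* For the complete graph with $N\ge2$, we have $\mu=N/2$ and $\tau=N-1$. Admitting only genuine strategies thus almost doubles the cost. Knowing the utilities hardly helps here, since Theorem 3 holds with $N-1$ in place of $\lceil\mu\rceil$ (see the end of its proof).

## 6 CONCLUSIONS

For each fixed information structure, we determined up to an additive constant how many integer variables a utility-independent formulation needs. Digit-wise discretization is within a constant factor of the optimum on some structures and arbitrarily far from it on others. Branch-and-bound with convex relaxations cannot bring the worst-case exponent of $1/\varepsilon$ below $\mu/2$ on any structure.

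We have not determined the exact exponent for tailored relaxations. The formulation of Theorem 2(a) simulates a circuit, and we do not claim that it is fast in practice. The sets $S$ and $T$ behind it do indicate on which strategies and beliefs an algorithm could branch.

## APPENDIX

### A. Basic Properties

**Proof of Lemma 1.** (a) Fix $\beta_2$. Replace player 1 by an automaton that plays the actions of $\sigma$ in turn for as long as it can. The coefficient of $r(\sigma)$ is then the expected utility collected at leaves with sequence $\sigma$, so it lies in $[0,1]$. Taking the minimum over $\beta_2$ preserves the resulting Lipschitz bound.

(b) Start with $\sigma=\emptyset$. Chance picks uniformly among stopping and the information sets $I$ with $\sigma\in\mathrm{seq}(I)$. If it picks $I$, player 1 chooses $a\in A(I)$ and play continues from $\sigma a$.

Under $r\in Q$, play stops at $\sigma$ with probability $\pi_\sigma r(\sigma)$, for constants $\pi_\sigma>0$. By (1), these probabilities sum to one. Let $\gamma=\frac12\min_\sigma\pi_\sigma$, and give this leaf the utility $\frac12-\gamma w_\sigma/\pi_\sigma$.

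(c) Given $r^\circ\in Q$, let player 2 secretly choose among the tests for $\pm(r(\sigma)-r^\circ(\sigma))$. Then $\mathrm{val}(r)=\frac12-\gamma\|r-r^\circ\|$. Accuracy implies that the distances from $r^\circ$ to $R$ and to $X$ differ by at most $\varepsilon/\gamma$. Apply this to all $r^\circ\in X\cup R$. ∎

The games in (c) share one tree. Theorem 1 therefore also holds for formulations that know this tree and are ignorant only of its utilities.

**Proof of Proposition 1.** The rank $\rho(P,C)$ of the submatrix with rows $P$ and columns $C$ of any matrix satisfies (see Murota, 2000)

$$\rho(P\cup P',C\cap C')+\rho(P\cap P',C\cup C')\le\rho(P,C)+\rho(P',C').$$

Hence $g(S,T)=c(S,T)+c(T,S)$ is a submodular function of $(S,\mathcal I\setminus T)$. It can be minimized in polynomial time (Grötschel et al., 1981).

The same inequality, applied to the two submatrices that occur in $g(S,T)$, gives $g(S\cap T,S\cup T)\le g(S,T)$. So we may take $S\subseteq T$, and then $\tau\le c(T,T)\le c(T,S)\le2\mu$. Taking $S=T$ shows that $\mu\le\tau$. Finally, $c(\mathcal I^{IR},\mathcal I^{IR})=k(\mathcal I^{IR})$. ∎

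### B. Lower Bounds for Accurate Formulations

Positive strategies form an open subset of an affine space of dimension $\kappa=k(\mathcal I)$. Let $E$ be its space of directions. For $F\subseteq V$, consider the rank of the differentials $\{df_v:v\in F\}$ on $E$. Each of these finitely many ranks is maximal on an open dense set. Fix a positive strategy $x^\circ$ where all of them are maximal, and write $\mathrm{rk}\,F$ for the rank there.

Call a pair $F,F'\subseteq V$ a *cross cover* if, for every $I$,

$$(D_I\subseteq F\text{ or }B_I\subseteq F')\quad\text{and}\quad(D_I\subseteq F'\text{ or }B_I\subseteq F).$$

**Lemma 3.** Every cross cover has $\mathrm{rk}\,F+\mathrm{rk}\,F'\ge2\mu$. If $F=F'$, then $\mathrm{rk}\,F\ge\tau$.

*Proof.* Let $x_I\in\mathbb R^A$ agree with $x^\circ$ on $A(I)$ and vanish elsewhere. We have $df_v(h)=\sum_av_ah_a/x^\circ_a$. This vanishes on $E$ exactly when $v$ lies in the span of the $x_I$. Therefore

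$$\mathrm{rk}\,F=\dim\operatorname{span}(F\cup\{x_I\}_I)-|\mathcal I|.$$

Scaling the $x_I$ does not change this dimension, and positive vectors are Zariski dense. By the choice of $x^\circ$, replacing each $x_I$ by a unit vector $e_a$ with $a\in A(I)$ cannot increase the dimension.

We use the deficiency form of Rado's theorem (Rado, 1942). Given finite sets of vectors $U_I$, one can choose a vector from each so that the chosen vectors have rank $\min_S(\operatorname{rank}\bigcup_{I\in S}U_I+|\mathcal I\setminus S|)$. Applied to the unit vectors modulo $\operatorname{span}F$, it gives

$$\mathrm{rk}\,F\ge\min_S\big(k(S)+\operatorname{rank}F|_{\bar S}\big),$$

where $F|_{\bar S}$ omits the coordinates of the information sets in $S$.

Let $S$ be an inclusion-maximal minimizer. Suppose that $D_I\subseteq F$ and $I\notin S$. Adding $I$ to $S$ raises the first term by $|A(I)|-1$ and lowers the second by at least as much, which contradicts maximality. So $B_I\subseteq F'$ for all $I\notin S$.

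Likewise, a maximal minimizer $T$ for $F'$ has $B_I\subseteq F$ for all $I\notin T$. Thus $\mathrm{rk}\,F\ge c(S,T)$ and $\mathrm{rk}\,F'\ge c(T,S)$. If $F=F'$, take $T=S$. ∎

Write $\mathrm{osc}_Zf=\sup_Zf-\inf_Zf$.

**Lemma 4.** Let $f,g$ be bounded on $Z$, with $|f(x)-f(x')|\,|g(x)-g(x')|\le\eta$ for all $x,x'\in Z$. Then $\mathrm{osc}_Zf\cdot\mathrm{osc}_Zg\le5\eta$.

*Proof.* Take $x,x'$ with $d=|f(x)-f(x')|>0$. At any point of $Z$, the value of $f$ differs by at least $d/2$ from $f(x)$ or from $f(x')$. The value of $g$ there is thus within $2\eta/d$ of $g(x)$ or of $g(x')$. These two values differ by at most $\eta/d$. Hence $d\cdot\mathrm{osc}_Zg\le5\eta$. Take the supremum over $x,x'$. ∎

For $\sigma,\sigma'\in\mathrm{seq}(I)$ and $a,a'\in A(I)$, the *minor*

$$\Psi(r)=r(\sigma a)\,r(\sigma'a')-r(\sigma a')\,r(\sigma'a)$$

vanishes on $X$. For two strategies $x,x'$, direct expansion gives

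$$\Psi\Big(\frac{r_x+r_{x'}}2\Big)=\tfrac14\,(x_ax'_{a'}-x_{a'}x'_a)\,\big(r_x(\sigma)r_{x'}(\sigma')-r_x(\sigma')r_{x'}(\sigma)\big).\tag{3}$$

Put $v=e_a-e_{a'}$ and $v'=e_\sigma-e_{\sigma'}$. On any compact set of positive strategies, the absolute value of (3) is at least a positive constant times $|f_v(x)-f_v(x')|\,|f_{v'}(x)-f_{v'}(x')|$.

**Proof of Theorem 1.** We may assume that $\mu>0$ and that $\varepsilon$ is small.

*A volume bound.* The differentials $df_v$ with $v\in\bigcup_ID_I$ span $E^*$. Choose a compact neighborhood $U$ of $x^\circ$ so small that two conditions hold. First, $\mathrm{osc}_Uf_v\le1$ for all $v\in V$. Second, any $\kappa$ of the functions $f_v$ with independent differentials at $x^\circ$ form a coordinate system on $U$, with Jacobian bounded away from zero.

Suppose that $Z\subseteq U$, $0<\eta<1$, and weights $\omega_v\in[0,1]$ satisfy $\mathrm{osc}_Zf_v\le\eta^{\omega_v}$ for all $v$. Let $F_t=\{v:\omega_v\ge t\}$. Choose a basis of differentials greedily in order of decreasing weight. It has $\mathrm{rk}\,F_t$ elements in each $F_t$, so its total weight is $\int_0^1\mathrm{rk}\,F_t\,dt$. In the corresponding coordinates, $Z$ lies in a box with sides $\eta^{\omega_v}$. The outer measure of $Z$ therefore satisfies

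$$\operatorname{vol}Z=O\big(\eta^{\int_0^1\mathrm{rk}\,F_t\,dt}\big).\tag{4}$$

*General formulations.* By Lemma 1(c), for each $x\in U$ we can choose a feasible point whose plan is within $O(\varepsilon)$ of $r_x$. Partition $U$ into at most $2^p$ classes by the parity of the integer part of this point.

Let $x,x'$ lie in one class $Z$. The midpoint of their chosen plans is in $R$. Hence $(r_x+r_{x'})/2$ is within $O(\varepsilon)$ of $X$, and every minor is $O(\varepsilon)$ there. By (3) and Lemma 4, there is a constant $C$ such that $\eta=C\varepsilon$ satisfies

$$\mathrm{osc}_Zf_v\cdot\mathrm{osc}_Zf_{v'}\le\eta\qquad(I\in\mathcal I,\ v\in D_I,\ v'\in B_I).$$

Let $\omega_v$ be the largest number in $[0,1]$ with $\mathrm{osc}_Zf_v\le\eta^{\omega_v}$. Then $\omega_v+\omega_{v'}\ge1$ for all these pairs, so $(F_t,F_{1-t})$ is a cross cover for each $t$. By Lemma 3,

$$\int_0^1\mathrm{rk}\,F_t\,dt=\tfrac12\int_0^1(\mathrm{rk}\,F_t+\mathrm{rk}\,F_{1-t})\,dt\ge\mu.$$

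Now (4) gives $\operatorname{vol}U\le2^p\cdot O(\varepsilon^\mu)$, which is the first claim.

*Restrictions.* The plan chosen for $x$ is now $r_{x^*}$ for some strategy $x^*$. Since $x_a=r_x(\sigma a)/r_x(\sigma)$, the strategy $x^*$ is positive and within $O(\varepsilon)$ of $x$. Within a class $Z$, midpoints of chosen plans lie in $X$, so their minors vanish exactly.

Apply (3) and Lemma 4 with bound zero. For each pair $v\in D_I$, $v'\in B_I$, one of $f_v,f_{v'}$ is constant on $\{x^*:x\in Z\}$. Let $F$ consist of the vectors of $V$ whose functions are constant there. Then $(F,F)$ is a cross cover, and $\mathrm{osc}_Zf_v=O(\varepsilon)$ for $v\in F$. Use (4) with $\omega$ the indicator of $F$. Lemma 3 gives $\operatorname{vol}Z=O(\varepsilon^\tau)$, and the second claim follows. ∎

### C. The Matching Formulations

**Proof of Lemma 2.** For $r=r_x$, the left sides of (2a), (2b) and (2c) equal $m_I$ times, respectively, $|x_a-\hat x_a|$, $|b_{I,\sigma}-\hat b_{I,\sigma}|$ and their product. This proves the first claim.

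For the converse, let $m_I>0$. Denote the expressions inside the three absolute values by $L_1,L_2,L_3$. Then

$$r(\sigma a)-r(\sigma)x_a=L_3-L_1L_2/m_I.$$

As $m_I\le n$, we get $|r(\sigma a)-r(\sigma)x_a|\le2n\alpha_I\beta_I$. This is trivial if $m_I=0$. Sequences have fewer than $n$ actions, so induction on their length finishes the proof. ∎

**Proof of Theorem 2(a).** In this proof, $\lesssim$ hides a factor $n^{O(1)}$ with an absolute exponent. Let $\delta$ be the largest power of two with $\delta^2\le\varepsilon n^{-C}$, where $C$ is a large absolute constant. We first encode strategies $x$ with all $x_a\ge\delta^2$.

*Estimates.* Put $w(t)=(1+|t|)^2$. Call $\hat t$ a *$\lambda$-estimate* of $t$ if $|\hat t-t|\le\lambda w(t)$. Below, $\lambda\lesssim\delta$ and $|t|=O(n\log(1/\delta))$, so $\lambda w(t)\le1$ once $C$ is large enough. We need two facts.

1. The function $\varphi(t)=t/(1+|t|)$ has derivative $1/w(t)$. Rounding $\varphi(t)$ toward zero to a multiple of $\lambda$ and inverting therefore gives a $\lambda$-estimate of $t$. Conversely, a $\lambda$-estimate of $t$ gives $\varphi(t)$ to within $4\lambda$.

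2. For a positive distribution $(p_i)$ on at most $n$ points, $\lambda$-estimates of all log-odds give each $p_i$ to within $8n\lambda$.

To see the second fact, write $p_i=1/Z$ with $Z=\sum_je^{t_j}$ and $t_j=\ln(p_j/p_i)$. The estimated sum satisfies $\hat Z\ge Z/e$ and $|\hat Z-Z|\le2\lambda\sum_jw(t_j)e^{t_j}$. Now use $e^{t_j}/Z^2\le e^{-|t_j|}$ and $w(t)e^{-|t|}\le4/e$.

*Coordinates for a pair.* For arbitrary $S,T\subseteq\mathcal I$, put

$$V(S,T)=\bigcup_{I\in S}D_I\ \cup\ \bigcup_{I\notin T}B_I.$$

We claim that there are at most $c(S,T)$ numbers $t_j$ and a header of $O(c(S,T)\log n)$ bits with the following property. Given the header, $\lambda$-estimates of the $t_j$ can be converted into $\lambda'$-estimates of all $f_v(x)$ with $v\in V(S,T)$, where $\lambda'\lesssim\lambda$. The same holds in the opposite direction.

For $I\in S$, let $a_I$ be a most likely action under $x$. For $v\in V(S,T)$, define

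$$\tilde v=v-\sum_{I\in S}\Big(\sum_{a\in A(I)}v_a\Big)e_{a_I}.$$

Each $\tilde v$ sums to zero on $A(I)$ for $I\in S$. Its remaining coordinates lie in the row space of $M[\bar T,\bar S]$. So the vectors $\tilde v$ span a space of dimension at most $c(S,T)$.

Among the vectors $\tilde v/w(f_{\tilde v}(x))$, choose a basis of their span with maximum volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). Let $u_j$ be the corresponding unscaled vectors, and put $t_j=f_{u_j}(x)$. The header names the $u_j$ and the $a_I$, omitting information sets with one action. Since $|V|\le2n^2$, it has the claimed length.

By Cramer's rule, $\tilde v=\sum_j\theta_ju_j$ with $|\theta_j|\,w(t_j)\le w(f_{\tilde v}(x))$. The coefficients $\theta_j$ can be computed from the header. Thus $\lambda$-estimates of the $t_j$ give $n\lambda$-estimates of all $f_{\tilde v}(x)$. In the other direction, the $t_j$ are themselves among the $f_{\tilde v}(x)$.

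It remains to pass between $f_v(x)$ and $f_{\tilde v}(x)$. Their difference is a combination of the numbers $\ln x_{a_I}\in[-\ln n,0]$, with coefficients of total absolute value at most $2n$. So their weights $w$ agree up to a factor $n^{O(1)}$. Moreover, $\tilde v=v$ for $v\in D_I$. By fact 2, either family of estimates gives each $x_{a_I}\ge1/n$, and hence the difference, to within $\lesssim\lambda$. This proves the claim.

*The code.* Let $S\subseteq T$ attain $\mu$. Then $V(S,T)\subseteq V(T,S)$.

The first part of the code contains the header for the pair $(T,S)$. It also contains the values $\varphi(t_j)$ for that pair, rounded toward zero to multiples of $\delta$. This yields estimates of accuracy $\lesssim\delta$ on $V(T,S)$.

The second part contains the header for the pair $(S,T)$, whose coordinates we call $t'_j$. By the claim and fact 1, the decoder now knows each $\varphi(t'_j)$ to within $\lesssim\delta$. Consider the integer obtained by rounding $\varphi(t'_j)/\delta^2$ toward zero. It is determined by its lowest $\log_2(1/\delta)+O(\log n)$ bits, and we append these bits. This yields estimates of accuracy $\lesssim\delta^2$ on $V(S,T)$.

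The total length is at most

$$\big(c(T,S)+c(S,T)\big)\big(\log_2(1/\delta)+O(\log n)\big)=\mu\big(\log_2(1/\varepsilon)+O(\log n)\big).$$

By fact 2, the decoder obtains dyadic estimates $\hat x,\hat b\in[0,1]$ with tolerances

$$(\alpha_I,\beta_I)=\begin{cases}(\Lambda\delta^2,\ 1)&I\in S,\\(\Lambda\delta,\ \Lambda\delta)&I\in T\setminus S,\\(1,\ \Lambda\delta^2)&I\notin T,\end{cases}$$

where $\Lambda=n^{O(1)}$ does not depend on $C$. Where the tolerance is 1, it outputs zero.

*The program.* Decoding uses rational linear algebra and evaluates $\exp$ and $\ln$ to polynomially many bits. It is therefore performed by a Boolean circuit that can be constructed in polynomial time. On invalid codes, the circuit outputs arbitrary numbers in $[0,1]$.

Only the inputs of the circuit are declared binary. Negation is linear, and the inequalities

$$0\le g\le h,\qquad g\le h',\qquad g\ge h+h'-1$$

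force $g=hh'$ whenever $h\in\{0,1\}$ and $h'\in[0,1]$. They make all gates integral. After scaling, they also express products of output bits with bounded continuous variables. Constraints (2) thus become a linear system of polynomial size. Let $R_0\subseteq Q$ be its set of feasible plans.

By Lemma 2, $R_0$ contains $r_x$ whenever all $x_a\ge\delta^2$, and every point of $R_0$ is within $2n^2\Lambda^2\delta^2$ of $X$. Every strategy is within $n\delta^2$ of an encoded one, so every point of $X$ is within $n^2\delta^2$ of $R_0$.

Let $R$ consist of the points of $Q$ within $n^2\delta^2$ of $R_0$. This requires only one more copy of the continuous variables $r$. Then $R\supseteq X$. By Lemma 1(a), the error is at most $3n^3\Lambda^2\delta^2$, which is at most $\varepsilon$ for large $C$. ∎

**Proof of Theorem 2(b).** Let $S$ attain $\tau$. For a positive strategy $x$, define a polytope $P(x)\subseteq Q$ by (2), with the following data:

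* for $I\in S$, use $\hat x=x$, $\hat b=0$ and $(\alpha_I,\beta_I)=(0,1)$;
* for $I\notin S$, use $\hat x=0$, the true beliefs, and $(\alpha_I,\beta_I)=(1,0)$.

Lemma 2 gives $r_x\in P(x)\subseteq X$.

The polytope depends semialgebraically on $\tau$ parameters. These are the $k(S)$ free probabilities in $S$ and the monomials $\prod_ax_a^{u_a}$, where $u$ runs through a row basis of $M[\bar S,\bar S]$. List the vertices of $P(x)$ lexicographically, repeating the last one up to a fixed length. These lists form a bounded semialgebraic set of dimension at most $\tau$.

Such a set can be covered by $O(\varepsilon^{-\tau})$ cubes of side $\varepsilon/n$ (Yomdin and Comte, 2004). Choose one list from each cube that meets the set. The union of the corresponding polytopes lies in $X$. It is within $\varepsilon/n$ of every $r_x$ with $x$ positive, and by density it is within $\varepsilon/n$ of all of $X$. Lemma 1(a) and the observation on unions finish the proof. ∎

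### D. The Hard Games

We first reduce a symmetric rank problem to matroid intersection.

**Lemma 5.** Let $(\ell_j,\ell'_j)$ be finitely many pairs of linear forms on $E$. Let $\rho$ be the largest rank of a quadratic form $\sum_jt_j\ell_j\ell'_j$ with real $t_j$. There are subspaces $W,W'\subseteq E^*$ with $\dim W+\dim W'=\rho$ such that, for all $j$,

$$(\ell_j\in W\text{ or }\ell'_j\in W')\quad\text{and}\quad(\ell_j\in W'\text{ or }\ell'_j\in W).$$

*Proof.* Work over the field of rational functions in the $t_j$. The symmetric matrix

$$H=\sum_jt_j\big(\ell_j{\ell'_j}^{\!\top}+\ell'_j\ell_j^\top\big)$$

has a kernel $Z$ of dimension $\kappa-\rho$. For $z\in Z$, differentiate $Hz=0$ with respect to $t_j$ and multiply by $z^\top$. This gives $\ell_j(z)\ell'_j(z)=0$.

A vector space is not a union of two proper subspaces, so one of $\ell_j,\ell'_j$ vanishes on all of $Z$. The conclusion is symmetric within each pair, so we may assume that $\ell'_j$ does.

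Let $E_0\subseteq E$ be the common kernel of the $\ell'_j$. Over the larger field it contains $Z$. The restriction of $H$ to $E_0$ is the map $h\mapsto\sum_jt_j\ell_j(h)\ell'_j$. Its kernel is $Z$, so its rank is $\dim E_0-\kappa+\rho$.

By Edmonds' matroid intersection theorem (see Lovász, 1989), the rank of such a generic sum of rank-one maps is

$$\min_J\big(\operatorname{rank}\{\ell_j|_{E_0}:j\in J\}+\operatorname{rank}\{\ell'_j:j\notin J\}\big).$$

Take a minimizer $J$. Let $W$ be spanned by the $\ell'_j$ with $j\notin J$. Let $W'$ be spanned by all the $\ell'_j$ together with the $\ell_j$ for $j\in J$. Both conditions hold. Also $\dim W'=\kappa-\dim E_0+\operatorname{rank}\{\ell_j|_{E_0}:j\in J\}$, so the dimensions sum to $\rho$. ∎

**Proof of Theorem 3.** We may assume that $\mu>0$. Let $r^\circ=r_{x^\circ}$. The map $x\mapsto r_x$ has a smooth left inverse near $r^\circ$, so $X$ is a smooth manifold there. Its tangent vectors are given by

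$$\dot r(\sigma)=r^\circ(\sigma)\,df_{e_\sigma}(h),\qquad h\in E.$$

*Step 1: equations for the tangent space.* Suppose that the differentials at $r^\circ$ of the equations (1) and of all minors annihilate a vector $\dot r$. Put $g(\sigma)=\dot r(\sigma)/r^\circ(\sigma)$.

The minors of $I$ give $g(\sigma a)=g_\sigma+g_a$ for suitable numbers, which we normalize by $\sum_{a\in A(I)}x^\circ_ag_a=0$. Then (1) gives $g_\sigma=g(\sigma)$ and $g(\emptyset)=0$. So $\dot r$ is the tangent vector with $h_a=x^\circ_ag_a$. The common kernel of these differentials is therefore exactly the tangent space.

*Step 2: a definite subspace.* Evaluate the Hessian of a minor on the tangent vector given by $h$. With $v=e_a-e_{a'}$ and $v'=e_\sigma-e_{\sigma'}$, the result is

$$-2\,r^\circ(\sigma a)\,r^\circ(\sigma'a')\;df_v(h)\,df_{v'}(h).$$

Apply Lemma 5 to all pairs $(df_v,df_{v'})$ with $v\in D_I$ and $v'\in B_I$. The sets $\{v\in V:df_v\in W\}$ and $\{v\in V:df_v\in W'\}$ form a cross cover, so Lemma 3 gives $\rho\ge2\mu$.

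A quadratic form of rank $\rho$ has at least $\rho/2$ eigenvalues of one sign. Hence some linear combination $\Psi^*$ of minors has a positive definite Hessian on a subspace $E_+$ of the tangent space, of dimension $q\ge\lceil\mu\rceil$.

*Step 3: a locally convex polynomial.* Choose $\kappa-q$ affine functions that vanish at $r^\circ$ and whose differentials cut the tangent space down to $E_+$. Near $r^\circ$, their common zeros in $X$ form a $q$-dimensional manifold $Y$.

Let $\Theta$ be the sum of the squares of these functions, of all minors, and of the residuals of (1). Put $\Phi=\Psi^*+\lambda\Theta$ with $\lambda>0$. Then

$$\Phi\ge0\text{ on }X,\qquad\Phi=0\text{ on }Y.$$

By Step 1, the Hessian of $\Theta$ at $r^\circ$ is positive semidefinite with kernel $E_+$. For large $\lambda$, the Hessian of $\Phi$ at $r^\circ$ is therefore positive definite on all of $\mathbb R^\Sigma$.

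Expand $\Phi$ in $r-r^\circ$. Its cubic and quartic parts are linear combinations of powers of linear forms. To each such term, add a small positive multiple of the square of its form. Subtract these squares from the quadratic part, which stays positive definite and so is itself a sum of squares of linear forms. Counting the linear part as one more term, we obtain

$$\Phi(r)=\sum_{i=1}^{N_0}\phi_i\big(\ell_i(r-r^\circ)\big).$$

Here the $\ell_i$ are linear forms, and the $\phi_i$ are univariate polynomials that are convex near zero. Fix $s>0$ so small that every summand is convex, and $\Phi$ is strongly convex, on the box $\|r-r^\circ\|\le s$. Nothing so far depends on $\varepsilon$.

*Step 4: the game.* Given $\eta>0$, replace each $\phi_i$ by the maximum of $O(\eta^{-1/2})$ tangent lines at equally spaced points. The resulting sum $\tilde\Phi$ satisfies $\Phi-\eta\le\tilde\Phi\le\Phi$ on the box. Put

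$$L(r)=\max\{\tilde\Phi(r),\ \|r-r^\circ\|-s\}.$$

At the root, player 2 either selects one of the $2n$ affine functions $\pm(r(\sigma)-r^\circ(\sigma))-s$, or lets chance draw $i\in\{1,\dots,N_0\}$ uniformly. In the latter case he sees $i$ and selects one of the tangent lines of the $i$-th summand, multiplied by $N_0$. The test for the selected function is then played. Player 1 observes none of the preceding moves.

All coefficients are bounded independently of $\eta$. With a common scaling of the tests, we get $\mathrm{val}(r)=\frac12-\gamma'L(r)$ for a constant $\gamma'>0$. Set $\eta=\varepsilon/\gamma'$. The game has $O(\varepsilon^{-1/2})$ nodes.

*Step 5: counting.* On $X$ we have $L\ge-\eta$ inside the box and $L>0$ outside it. Hence $v_G\le\frac12+\varepsilon$.

Let $C$ be a large constant. The part of $Y$ within distance $s/2$ of $r^\circ$ contains a set $P$ of $\Omega(\eta^{-q/2})$ points at pairwise distance at least $C\sqrt\eta$. Since $\Phi$ vanishes on $P$ and is strongly convex, $\Phi\le-3\eta$ at the midpoint of any two of them. For $\eta\le s/6$, each such midpoint has

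$$\mathrm{val}\ge\tfrac12+3\varepsilon>v_G+\varepsilon.$$

A member of an $\varepsilon$-certificate therefore contains at most one point of $P$, which proves (b). A relaxation with error at most $\varepsilon$ contains $P$ but none of these midpoints. Parity gives $2^p\ge|P|$, which proves (a). ∎

The proof uses only the dimension $q$ of a definite subspace. In Example 3, the differentials $h_j$ of the $N$ log-odds are independent, and every product $h_ih_j$ with $i<j$ occurs in Step 2. The form $-\sum_{i<j}h_ih_j$ is positive definite on the subspace $\sum_jh_j=0$, so we may take $q=N-1$.

### E. The Examples

**Proof of Proposition 2.** Let $I_1$ and $I_2$ be the first and second information sets. The rank term of $c(S,T)$ is 1 unless $I_1\in S$ or $I_2\in T$. The same holds with $S$ and $T$ exchanged. So $c(S,T)+c(T,S)\ge2$, with equality at $S=T=\emptyset$, and $\mu=1$.

A point of $Q$ is a distribution of two bits. Let $s$ and $t$ be their means, and let $z$ be the probability that both equal 1. Then $X=\{z=st\}$. The set $\{r\in Q:\mathrm{val}_G(r)>v_G\}$ is convex and misses $X$, so $z-st$ has constant sign on it. After exchanging the two actions of $I_2$ if necessary, we have $\mathrm{val}_G\le v_G$ wherever $z\le st$.

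Cover $[0,2]$ by $O(\varepsilon^{-1/2})$ intervals $J$ of length $\sqrt\varepsilon$. Let $\chi_J$ be the chord of the squaring function over $J$. It exceeds that function by at most $\varepsilon/4$. The convex sets

$$\{r\in Q:\ s+t\in J,\ \ 4z+(s-t)^2\le\chi_J(s+t)\}$$

cover $X$, and their points satisfy $z\le st+\varepsilon/16$. Such a point either has $z\le st$ or lies within $\varepsilon/16$ of $X$. As $n=7$, Lemma 1(a) bounds its value by $v_G+\varepsilon$. The observation on unions gives the relaxation. ∎

**Proof of Proposition 3.** Some minimum fractional vertex cover takes values in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974). Let $S$ contain the vertices of weight 1, and let $T$ contain those of positive weight. No edge joins a vertex outside $S$ to a vertex outside $T$, so both rank terms vanish. Hence $\mu\le(|S|+|T|)/2$, which is the weight of the cover. Applied to an integral cover, the same argument bounds $\tau$.

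Conversely, take any $S$ and $T$. Obtain $S'$ from $S$ by adding every vertex $i$ that has a neighbor $j>i$ outside $T$. For the newly added vertices, the rows $e_{i_0}-e_{i_1}$ of $M[\bar T,\bar S]$ are independent. Therefore $|S'|\le c(S,T)$. Define $T'$ symmetrically, so that $|T'|\le c(T,S)$.

For each edge $i<j$, we have $i\in S'$ or $j\in T'$, and also $i\in T'$ or $j\in S'$. The average of the indicators of $S'$ and $T'$ is thus a fractional vertex cover of weight at most $\frac12(c(S,T)+c(T,S))$. It is integral when $S=T$. This proves both identities, and NP-hardness follows from that of vertex cover. ∎
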